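# Orbit Capacity of Self-organizing Target Enclosing under Sequential Joining

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many pursuers can settle around a stationary target under the nearest-colliding-pursuer guidance law of Ranjan, Sinha and Cao. Identical pursuers join one at a time from outside a sufficiently large orbit. We assume that the sliding manifold can be flown and that repulsion dominates within sensing range. In the limit of large reaching gain (without input saturation) and long intervals between releases, we prove that the law performs first-fit parking. Each settled pursuer blocks an explicit asymmetric arc, and each newcomer takes the first free point at or behind its nominal destination. A positive clearance is maintained, but the orbit eventually jams and the next pursuer never settles. For independent uniform release bearings, we determine the capacity as the orbit grows. It is asymptotically Gaussian, with explicit mean and variance that do not depend on the repulsive gains. We also find the mean delay of a newcomer at every load below capacity.

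## I. Introduction

In target enclosing, several vehicles circle an object at a prescribed range. Classical designs, such as cyclic pursuit [2], [3] and phase coordination [4], also prescribe the arrangement on the circle. Later designs add collision avoidance [5], [6] or let the circular formation emerge from local interactions [7]. When the spacing is prescribed, the number of vehicles that fit follows from the circumference.

Ranjan, Sinha and Cao [1] dispense with the formation. Each pursuer yields to at most one neighbor, which must be behind it and closer to the target. Vehicles already on the orbit therefore never make room for newcomers. The authors of [1] simulate pursuers joining an occupied orbit and remark that the repulsive parameters limit how many can converge. They do not quantify this limit, and their convergence theorem does not restrict the team size. This raises a natural question: *how many pursuers does a self-organized orbit hold?*

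The answer involves random parking. In Rényi's model [8], whose fluctuations are Gaussian [9], a blocked car is discarded. In linear probing [10], it moves to the next empty cell and no space is wasted. The continuous models in [11], [12] also waste no space, since each arrival covers a prescribed free length. In [13], a car gives up if the first gap is too short. The closest model that we know is the accelerated adsorption of Rodgers and Filipe [14], studied through rate equations, in which hard rods travel until they fit. That exclusion is symmetric, and we claim no priority for the jamming density in the symmetric case. The guidance law produces an asymmetric exclusion.

The contributions are as follows.

1. Under assumptions (A1) and (A2) below, we find the exact destination of a pursuer that joins settled pursuers in sliding mode, together with an explicit clearance (Theorem 1).
2. We show that the unsaturated closed loop follows this rule for generic releases, large reaching gain and long release intervals. In particular, convergence fails once the orbit jams (Theorem 2).
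3. For uniform release bearings and any asymmetry, we prove a central limit theorem for the capacity of the rule, with explicit constants (Theorem 3).
4. In the same setting, we obtain the mean joining delay, which diverges quadratically at capacity (Theorem 4).

## II. Problem Formulation

### A. Kinematics and Guidance Law

Each pursuer $P_i$ is a unicycle of speed $v$ that moves clockwise about the target. The desired orbit has radius $r_d$ and length $L=2\pi r_d$. With range $r_{iT}$ and line-of-sight angle $\theta_{iT}$, define the *height* $e_i=r_{iT}-r_d$ and the *lag* $s_i=r_d\theta_{iT}+vt$. Writing $w_i=\dot e_i$, we have

$$\dot s_i=D(e_i,w_i),\qquad D(e,w)=v-\frac{r_d}{r_d+e}\sqrt{v^2-w^2}. \tag{1}$$

A pursuer on the orbit has constant lag, and a pursuer outside it falls behind.

In [1], $P_j$ is a colliding neighbor of $P_i$ if it lies within the sensing range $r_s$, is behind $P_i$, and satisfies $d_{ij}=e_i-e_j>0$. If such neighbors exist, then $\delta_i=1$ and one with the smallest $d_{ij}$ is selected. Otherwise $\delta_i=0$. With common positive gains $K,\lambda,\eta,\Delta$, the lateral acceleration of [1] gives

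$$\dot w_i=-K\operatorname{sign}S_i-\lambda w_i+\delta_iG'(d_{ij})w_i, \tag{2}$$

$$S_i=w_i+\lambda e_i-\delta_iG(d_{ij}),\qquad G(d)=\frac{\eta d}{\Delta^2}\exp\Big(-\frac{d^2}{2\Delta^2}\Big).$$

We do not saturate the input. Solutions are understood in the sense of Krasovskii, which includes Filippov solutions.

### B. Joining Scenario

Pursuers are released at times at least $T$ apart, at height $e_0$ and with $w=-\lambda e_0$. A pursuer that has settled on the orbit is called a *resident*. On the manifold $S_i=0$, a newcomer descends at rate $\lambda e$ when unobstructed. It climbs at rate $g(e)=G(e)-\lambda e$ when it yields to a resident. Throughout, we assume the following.

- **(A1)** $r_s<e_0<v/\lambda$, and $0<g(e)<v$ for $0<e\le r_s$.
- **(A2)** $r_s\le r_d$, and $D(e,g(e))\le g(e)$ for $0<e\le r_s$.

**Remark 1.** Assumption (A1) says that the commanded range rates can be flown and that repulsion dominates within sensing range. It implies (A2) for all large $r_d$, because
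$$\frac{D(e,g(e))}{g(e)}\le \frac{g(e)}{v}+\frac{ve}{r_d\,g(e)}$$
and $e/g(e)$ is bounded on $(0,r_s]$.

### C. Definition of the Capacity

An unobstructed descent from height $e$ adds the lag
$$\Lambda(e)=\int_0^e\frac{D(u,\lambda u)}{\lambda u}\,du.$$
Hence $x=s+\Lambda(e)$ is the point at which the pursuer would settle if left alone. This is the usual asymptotic phase of a limit cycle. Let $x_n$ be its value when $P_n$ is released, and put

$$\alpha=2r_d\arcsin\frac{r_s}{2r_d},\qquad \beta=\Lambda(r_s). \tag{3}$$

A resident at lag $y$ *blocks* the open arc $(y-\alpha,y+\beta)$ of $\mathbb R/L\mathbb Z$. Points that no resident blocks are *free*.

The *first-fit rule* places $P_n$ at the first point $y_n$, at or after $x_n$, that is left free by $y_1,\dots,y_{n-1}$. The *capacity* $N$ is the first $n$ after which no point is free. For $L>\alpha+\beta$, consecutive residents are at least $\min(\alpha,\beta)$ apart. A gap contains a free point exactly when its length is at least $\alpha+\beta$. Therefore

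$$\frac{L}{\alpha+\beta}<N\le\frac{L}{\min(\alpha,\beta)}. \tag{4}$$

Our objectives are to show that the guidance law obeys this rule and to determine $N$.

## III. Capacity of the Self-organizing Guidance Law

### A. Analysis of a Joining Pursuer

Let $Y\subset\mathbb R$ be the $L$-periodic set of resident lags. The squared distance from $(s,e)$ to the resident $y$ is
$$e^2+4r_d(r_d+e)\sin^2\frac{s-y}{2r_d}.$$
Up to its boundary, the region in which a newcomer yields to $y$ is therefore the *zone*

$$Z_y=\{0<e\le r_s,\ y-c(e)\le s\le y\},\qquad c(e)=2r_d\arcsin\sqrt{\frac{r_s^2-e^2}{4r_d(r_d+e)}}.$$

The function $c$ decreases strictly from $\alpha$ to $0$. Since $r_s\le r_d$, we have $c(e)\ge\sqrt{r_s(r_s-e)}\ge r_s-e$. Also,

$$y-\alpha<x\le y+\beta\quad\text{on }Z_y. \tag{5}$$

Put $Z=\bigcup_y Z_y$. A *sliding path* is a Lipschitz curve $(s,e):[0,\infty)\to\mathbb R\times(0,e_0]$ with $e(0)\ge r_s$ that satisfies the following at almost every time:

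- **(S1)** outside $Z$, $\dot e=-\lambda e$ and $\dot s=D(e,\lambda e)$;
- **(S2)** in the interior of a zone, $\dot e=g(e)$ and $\dot s=D(e,g(e))$;
- **(S3)** everywhere, $\dot s\ge D(e,0)=ve/(r_d+e)$.

Nothing more is required on the boundaries, so the results do not depend on how chattering is resolved.

**Lemma 1.** *Along a sliding path, $\dot e\ge0$ at almost every time spent in $Z$, and $x$ is nondecreasing. Moreover, for each $y\in Y$,*

$$s\le y\ \Rightarrow\ e+y-s\ge r_s,\qquad\qquad s\ge y\ \Rightarrow\ x\ge y+\beta. \tag{6}$$

*Proof.* By (S3), $s$ increases strictly, so the path meets each side $s=y$ at most once. On the side $s=y-c(e)$, the height is an increasing function of $s$. Thus $\dot e\ge 0$ at every non-isolated time on that side at which $\dot e$ exists. Together with (S2), this gives the first claim. It follows that $\dot x\ge0$ in $Z$, while $\dot x=0$ outside $Z$.

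Suppose that $s\le y$ and $e+y-s<r_s$ at some time $t_1$. Since $e+y-s\ge r_s$ initially, there is a last time $t_0<t_1$ at which equality holds. On $(t_0,t_1)$ we have $0<y-s<r_s-e\le c(e)$, so the path is in the interior of $Z_y$. There $e+y-s$ is nondecreasing by (A2), a contradiction.

In particular, $e\ge r_s$ at the first time that $s\ge y$. At that time $x\ge y+\beta$, and this persists by monotonicity. ∎

**Theorem 1 (First-fit behavior).** *Under (A1) and (A2), every sliding path stays at distance at least*
$$d_0=\tfrac2\pi\min\{r_s/2,\ \beta-\Lambda(r_s/2)\}>0$$
*from every resident. If a free point exists, the path converges to $(y^*,0)$, where $y^*$ is the first free point at or after $x(0)$. Otherwise its height never falls below a constant $e_{\min}>0$ that depends only on $Y$ and the parameters.*

*Proof.* The distance bound is clear when $e\ge r_s/2$. When $e<r_s/2$, (6) gives $|s-y|\ge\pi d_0/2$ for all $y\in Y$. The bound follows because a chord is at least $2/\pi$ times its minor arc.

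Suppose that $y^*$ exists. Then each $y\in Y$ satisfies either $y-\alpha\ge y^*$ or $y+\beta\le y^*$. If $x$ ever exceeds $y^*$, let $t_1$ be the last time at which $x=y^*$. By (5), the path is outside all zones of the first kind at $t_1$, and hence also shortly afterwards. After $t_1$ it is outside all zones of the second kind, again by (5). Thus $x$ is constant just after $t_1$, a contradiction.

Consequently $s\le x\le y^*$, and $s$ has a limit $s_\infty$. By (S3), $e$ is integrable. Since it is Lipschitz, $e\to0$. Hence $x\to s_\infty\in[x(0),y^*]$. For any $y\in Y$, three cases are impossible:

- If $s_\infty\in(y-\alpha,y)$, the path eventually stays in the interior of $Z_y$, where $e$ increases.
- If $s_\infty=y$, the first part of (6) contradicts $e\to0$.
- If $s_\infty\in(y,y+\beta)$, the second part of (6) contradicts $x\to s_\infty$.

So $s_\infty$ is free, and $s_\infty=y^*$.

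Finally, suppose that no point is free. The largest gap $\Gamma$ of $Y$ is then less than $\alpha+\beta$. Since $\Lambda-c$ increases from $-\alpha$ to $\beta$ on $[0,r_s]$, the equation $\Lambda(e)-c(e)=\beta-\Gamma$ has a unique root $e_{\min}\in(0,r_s)$.

Consider a time at which the path is outside $Z$ with $e<r_s$. Choose consecutive residents with $y\le s<y'$. By (6),
$$y+\beta\le x<y'-c(e)+\Lambda(e),$$
so $e>e_{\min}$. The height decreases only outside $Z$, so it never falls below $e_{\min}$. ∎

### B. Passage to the Closed Loop

Call $x_1,\dots,x_N$ *generic* if $y_n+\alpha\not\equiv y_j \pmod L$ for all $j<n\le N$. Each $y_n$ is some $x_i$ plus a multiple of $\beta$. Independent uniform phases are therefore almost surely generic, unless a single chain of residents can close up exactly, that is, unless $(L-\alpha)/\beta$ is an integer.

**Theorem 2 (Jamming of the closed loop).** *Assume (A1) and (A2). Fix generic $x_1,\dots,x_N$, any $x_{N+1}$, and $\varepsilon>0$. For all sufficiently large $K$ and $T$, every solution of (1)–(2) with these $N+1$ pursuers has the following properties.*

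1. *For $n\le N$, $e_n\to0$ and $s_n$ converges to a point within $\varepsilon$ of $y_n$.*
2. *The last pursuer satisfies $e_{N+1}\ge e_{\min}-\varepsilon$ at all times.*
3. *All inter-pursuer distances remain at least $d_0-\varepsilon$.*

*Proof.* It suffices to show that every sequence of solutions with $K,T\to\infty$ has a subsequence along which the claims hold. We write $o(1)$ along this sequence and use induction on $n$. The hypothesis is that, from the release of $P_n$ onward and unless a later pursuer disturbs it, each earlier $P_j$ has $\delta_j=0$, obeys $\dot e_j=-\lambda e_j$, and stays within $o(1)$ of $(y_j,0)$. We drop the index of $P_n$.

*Bounds.* We have $G(d)\ge0$ for $d\ge0$ and $|G'|\le\eta/\Delta^2$. If $w+\lambda e<0$, then $S<0$, and for large $K$ equation (2) makes $w+\lambda e$ increase. Hence $\dot e\ge-\lambda e$ throughout, and the ratios $e/e_j$ do not decrease. Thus $P_n$ stays strictly above all earlier pursuers and never disturbs them.

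Similarly, $w>\max_{[0,r_s]} g$ implies $S>0$ and $\dot w<0$. Above height $r_s+o(1)$, any $w\ge0$ gives $\dot w\le-K$, so a climb overshoots that height by at most $v^2/(2K)$. Therefore $e\le e_0$ and $|w|\le\max\{\lambda e_0,\max g\}<v$. In particular, the guidance law stays nonsingular.

*Limits.* Measure time from the release of $P_n$. The paths are uniformly Lipschitz, so a subsequence converges locally uniformly. The limit has positive height and satisfies (S3).

Near a time at which the limit is outside $Z$, we eventually have $\delta=0$, and $w+\lambda e$ reaches zero in time $O(1/K)$. Near a time at which it is in the interior of a zone, we eventually have $\delta=1$ and $S=w-g(e)+o(1)$, whichever neighbor is selected. Then $|w-g(e)|$ decreases at rate at least $K-O(1)$ whenever it exceeds this $o(1)$ error. The limit therefore satisfies (S1) and (S2), and is a sliding path.

*The case $n\le N$.* By Theorem 1, the limit converges to $(y_n,0)$. By genericity, a small box around this point is at positive distance from $Z$. Choose a late time $t_1$ after which the limit stays well inside the box.

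Far enough along the sequence, $w=-\lambda e$ at $t_1+1$, and the descent curve through the current position stays in the box. The pursuer follows that curve forever and settles at $y_n+o(1)$. Since $T\to\infty$, the induction hypothesis follows for $n+1$. The clearance follows from uniform convergence up to $t_1+1$ and from the smallness of the box afterwards.

*The case $n=N+1$.* We may assume $\varepsilon<e_{\min}$. Suppose that $e$ reaches $e_{\min}-\varepsilon$ along a subsequence. By Theorem 1, the first times at which it does so tend to infinity. Shift these times to $0$ and extract a limit on $(-\infty,0]$.

This limit satisfies (S1)–(S3) with $e\ge e_{\min}-\varepsilon$, so $s\to-\infty$ in backward time. Thus $e+y-s\ge r_s$ in the distant past for each $y$, and the proof of Lemma 1 applies. The limit therefore passes over a resident at height at least $r_s$ before time $0$. From then on, the proof of Theorem 1 gives $e\ge e_{\min}$, a contradiction. With the height bounded below, the same shifting argument gives the clearance. ∎

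**Remark 2.** When $P_{N+1}$ is released, all pursuers are outside the orbit, yet $P_{N+1}$ never converges to it. The convergence statement in [1, Theorem 2] therefore needs a further hypothesis. Note also that $\eta$ and $\Delta$ do not appear in (3). Within (A1) and (A2), the repulsive gains have no effect on the capacity.

### C. Distribution of the Capacity

From now on, the release bearings are independent and uniform, so the $x_n$ are independent and uniform on $\mathbb R/L\mathbb Z$. Theorems 3 and 4 concern the first-fit rule and hold for any $\alpha,\beta>0$.

After $n$ arrivals, let $k_n$ be the number of free arcs and $F_n$ their total length. Thus $k_1=1$ and $F_1=L-\alpha-\beta$. Contract each maximal blocked arc to a labeled *mark*, whose *weight* $b_i$ is the length of that arc. This leaves $k_n$ marks on a circle of length $F_n$.

An *exploration of range $\ell$* from a mark, in a given direction, works as follows. Let $X$ be the distance to the next mark, and put
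$$R=\min(X,\ell),\qquad I=\mathbf 1\{X<\ell\}.$$
The traversed arc of length $R$ is contracted into the exploring mark. If $I=1$, the two marks merge. A lone mark that meets itself ends the process.

Let $\mathcal G_n$ record, for the first $n$ arrivals, which marks were hit or created and the outcomes of the explorations.

**Lemma 2.** *With probability $b_i/L$, the next arrival causes a forward exploration of range $\beta$ from mark $i$. With probability $F_n/L$, it creates a uniformly placed mark of weight zero, which explores backward with range $\alpha$ and then forward with range $\beta$. Given $\mathcal G_n$, the marks are independent and uniform up to a common rotation. The same holds between explorations.*

*Proof.* A blocked arrival settles at the end of its blocked arc, and a free arrival stays where it is. Every blocked arc has length at least $\alpha+\beta$, so the new resident cannot block anything beyond an adjacent blocked arc. This proves the description of a step.

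The uniformity is trivial for one mark. It is preserved when a mark is chosen according to the weights, and when a uniform mark is added. In an exploration, take the exploring mark as the origin. Given $R$ and the label of the mark met, if any, the remaining marks are independent and uniform on the unexplored arc. This completes the induction. ∎

Lemma 2 is the counterpart of the uniform-spacing property of Marckert and Varin [12]. Their arrivals continue past occupied arcs until a prescribed length is covered. Ours stop there, which makes the capacity random.

For $\ell\in\{\alpha,\beta\}$ and a load $z\ge0$, define

$$f_\ell(z)=\int_0^\ell \exp(-zu)\,du,\qquad H(z)=\exp\int_0^z f_\alpha,\qquad W=f_\beta H,\qquad J(z)=\int_0^zW.$$

The function $J$ increases from $0$ to $\infty$.

**Theorem 3 (Capacity).** *Define $\rho=\rho(\alpha,\beta)$ and $\kappa^2=\kappa^2(\alpha,\beta)$ by*

$$J(\rho)=1,\qquad \kappa^2=\frac{2}{W(\rho)^2}\Big(\alpha+\beta-\int_0^\rho W^2\Big)-\rho. \tag{7}$$

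*Then $\kappa^2>0$. For the first-fit rule with independent uniform arrivals,*

$$\frac{N-\rho L}{\sqrt L}\ \Longrightarrow\ \mathcal N(0,\kappa^2)\qquad\text{as }L\to\infty.$$

*This also holds if $\alpha,\beta$ vary with $L$ and have positive finite limits, with $\rho$ evaluated at their current values and $\kappa^2$ at their limits.*

*Proof.* All estimates below are locally uniform in $(\alpha,\beta)$. Here $\Delta$ denotes a one-step increment and $\mathbb E_n$ denotes expectation given $\mathcal G_n$. Put $\tau_n=(k_n-1)/F_n$ and $p_n=F_n/L$. Let $n^*$ be the first $n$ with $F_n<L^{1/4}$ or $\tau_n>\rho+1$. By (4), $n^*=O(L)$.

*Step 1: one arrival.* By Lemma 2, an exploration among $k$ marks has $\mathbb P(X>u)=(1-u/F)^{k-1}$. For $n<n^*$, the conditional law of a step is therefore within $O(1/F_n)$ in total variation of

$$\Delta F=-R_\beta-BR_\alpha,\qquad \Delta k=B(1-I_\alpha)-I_\beta. \tag{8}$$

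Here $B$ is Bernoulli with mean $p_n$, each pair $(R_\ell,I_\ell)$ comes from an exponential variable of rate $\tau_n$, and the three are independent. Rate zero means $X=\infty$. At rate $z$, direct integration gives

$$\mathbb ER_\ell=f_\ell,\qquad \mathbb EI_\ell=zf_\ell,\qquad \mathbb ER_\ell^2=-2f_\ell',\qquad \mathbb ER_\ell I_\ell=-zf_\ell'. \tag{9}$$

Put $\zeta_n=\Delta k-\tau_n\Delta F$. This variable is bounded, and $\Delta\tau=\zeta_n/F_{n+1}$. By (8) and (9),

$$\mathbb E_n\Delta F=-f_\beta(\tau_n)-p_nf_\alpha(\tau_n)+O(F_n^{-1}),\qquad \mathbb E_n\zeta_n=p_n+O(F_n^{-1}). \tag{10}$$

In particular, $\mathbb E_n\Delta\tau=1/L+O(F_n^{-2})$.

*Step 2: the limiting trajectory.* Before $n^*$, the mean decrease of $F_n$ is bounded below by a positive constant. Telescoping $1/F_n$ and $\log F_n$ gives

$$\mathbb E\sum_{n<n^*}F_n^{-2}=O(L^{-1/4}),\qquad \mathbb E\sum_{n<n^*}F_n^{-1}=O(\log L). \tag{11}$$

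Doob's inequality now yields $\max_{n\le n^*}|\tau_n-n/L|\to0$ in probability. By (10) and the inequalities of Doob and Gronwall, also $\max_{n\le n^*}|p_n-p(n/L)|\to0$ in probability, where

$$p'=-f_\beta-pf_\alpha,\quad p(0)=1,\qquad\text{that is,}\qquad p=\frac{1-J}{H}.$$

The function $p$ is positive before $\rho$ and negative after it. Since $p_n\ge0$, we get $n^*/L\le\rho+o_{\mathbb P}(1)$. With probability tending to one, the process therefore stops because $F_{n^*}<L^{1/4}$. This in turn gives $n^*/L\to\rho$. On the same event,
$$N-n^*\le k_{n^*}+\frac{F_{n^*}}{\min(\alpha,\beta)}=O(L^{1/4}).$$

*Step 3: fluctuations.* Consider the smooth function
$$h(\tau,p)=J^{-1}\big(pH(\tau)+J(\tau)\big)-\tau,$$
which predicts the load still to be admitted. It satisfies

$$h(0,1)=\rho,\qquad h(\tau,0)=0,\qquad h_\tau-(f_\beta+pf_\alpha)h_p=-1. \tag{12}$$

On the relevant compact set, $h$, $h_\tau$ and $h_{\tau\tau}$ are thus $O(p)$, and $h_\tau/p$ extends continuously to $p=0$.

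Set $M_n=n+Lh(\tau_n,p_n)$. Then $M_1=\rho L+O(1)$ and $M_{n^*}=N+O_{\mathbb P}(L^{1/4})$. Taylor's formula gives

$$\Delta M=1+\xi_n+O(F_n^{-1}),\qquad \xi_n=h_p\,\Delta F+\frac{h_\tau}{p_n}\,\zeta_n.$$

The $\xi_n$ are bounded, and $\mathbb E_n\xi_n=-1+O(F_n^{-1})$ by (10) and (12). Using (11), we obtain

$$N-\rho L=\sum_{n<n^*}(\xi_n-\mathbb E_n\xi_n)+O_{\mathbb P}(L^{1/4}).$$

By Steps 1 and 2, the sum of the conditional variances, divided by $L$, converges in probability to
$$\int_0^\rho\big(\mathbb E\xi(z)^2-1\big)\,dz,$$
where $\xi(z)$ is computed from (8) at the state $(z,p(z))$. Since the increments are bounded, the martingale central limit theorem [15, Corollary 3.1] gives a centered Gaussian limit with this variance.

*Step 4: the variance.* Along the limiting trajectory, put
$$W_*=W(\rho),\qquad q=f_\beta+pf_\alpha,\qquad q_1=f_\beta'+pf_\alpha',\qquad a=\frac{qH-W_*}{p}.$$
Then $h_p=H/W_*$ and $h_\tau/p=a/W_*$, so $a$ is bounded. We also have

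$$p'=-q,\qquad (qH)'=q_1H,\qquad pa'=qa+q_1H. \tag{13}$$

Write $W_*\xi=U_\beta+B(a+U_\alpha)$, where $U_\ell=-HR_\ell+a(zR_\ell-I_\ell)$. By (9),
$$\mathbb EU_\ell=-Hf_\ell,\qquad \mathbb EU_\ell^2=-2H^2f_\ell'+2zaHf_\ell'+za^2f_\ell.$$
Expanding the square and then applying (13), we find

$$\begin{aligned}W_*^2\,\mathbb E\xi^2&=pa^2+zqa^2+2zaHq_1-2H^2q_1-2paH(f_\alpha+f_\beta)+2pH^2f_\alpha f_\beta\\&=\big(zpa^2-2qH^2+2W_*(H+J)\big)'-2W^2.\end{aligned}$$

The differentiated expression equals $2W_*$ at $\rho$ and $2W_*-2(\alpha+\beta)$ at $0$. Integration gives (7).

Finally, for $0<z<\rho$ the event $B=0$ has positive probability. The variable $U_\beta$ is not constant, since that would require both $az=H$ and $a=0$. Hence $\kappa^2>0$. ∎

**Corollary 1.** *Fix parameters satisfying (A1), let $\mu=\lambda r_s/v$, and put*

$$\phi(\mu)=\frac1\mu\Big(1-\sqrt{1-\mu^2}+\ln\frac{1+\sqrt{1-\mu^2}}2\Big).$$

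*For independent uniform release bearings, as $r_d\to\infty$,*

$$\frac{N-\rho(1,\phi(\mu))\,L/r_s}{\sqrt{L/r_s}}\ \Longrightarrow\ \mathcal N\big(0,\kappa^2(1,\phi(\mu))\big).$$

*Proof.* By (1) and (3), $\alpha=r_s+O(r_d^{-2})$ and
$$\beta=\frac{r_s}{\mu}\int_0^\mu\frac{1-\sqrt{1-u^2}}u\,du+O(r_d^{-1})=r_s\phi(\mu)+O(r_d^{-1}).$$
The function $\rho$ is smooth by the implicit function theorem, so these errors change $\rho L$ by $O(1)$. Apply Theorem 3 with $r_s$ as the unit of length. ∎

For the closed loop, the limits are taken in order: first $K,T\to\infty$, and then $r_d\to\infty$.

### D. Cost of Joining

The *extra lag* of a newcomer is the distance from its nominal point forward to its actual point. Divided by $v$, it is the delay caused by yielding. The next result is the analog of Knuth's formula for the cost of linear probing [10].

**Theorem 4 (Joining delay).** *Under the first-fit rule with independent uniform arrivals, let $L\to\infty$ and $n/L\to z<\rho$. The mean extra lag of $P_{n+1}$, given the first $n$ residents, converges in probability to*

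$$m(z)=\frac{\alpha+\beta-\int_0^zW^2}{(1-J(z))^2}-\frac{W(z)}{1-J(z)}-f_\alpha(z). \tag{14}$$

*As $z\uparrow\rho$, we have $m(z)\sim(\kappa^2+\rho)/\big(2(\rho-z)^2\big)$.*

*Proof.* The conditional mean equals $Q_n/(2L)$, where $Q_n=\sum_ib_i^2$. Fix $C>2\max_{[0,z]}m$. Stop the process if $Q_n>CL$, $p_n<p(z)/2$ or $\tau_n>\rho+1$. Until then, all weights are $O(\sqrt L)$.

An exploration from mark $i$ adds $A=R+Ib_j$ to its weight, where $j$ is the next mark. It increases $Q$ by $2b_iA+R^2+2RIb_j$. By Lemma 2, each other mark is met at a distance in $du$ with probability $(1+O(1/L))\exp(-\tau_nu)\,du/F_n$. The other weights sum to $L-F_n+O(\sqrt L)$. Hence $\mathbb EA^2=O(1)$ and, up to $O(L^{-1/2})$,

$$\mathbb EA=\frac{f_\ell(\tau_n)}{p_n},\qquad \mathbb E(R^2+2RIb_j)=-\frac{2f_\ell'(\tau_n)}{p_n}.$$

Summing over the two kinds of arrival, with all functions evaluated at $\tau_n$, gives

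$$\mathbb E_n\Delta Q=\frac2{p_n}\Big(f_\beta\frac{Q_n}L+f_\alpha f_\beta-f_\beta'-p_nf_\alpha'\Big)+O(L^{-1/2}).$$

Moreover, $\mathbb E_n(\Delta Q)^2=O(1+\sum_i b_i^3/L)=O(\sqrt L)$. The martingale part of $Q_n/L$ therefore has variance $O(L^{-1/2})$. By Step 2 above and Gronwall's inequality, the stopped process $Q_n/(2L)$ converges uniformly in probability to the solution of

$$pm'=2f_\beta m+f_\alpha f_\beta-q_1,\qquad m(0)=0.$$

Using $(pH)'=-W$ and (13), this equation becomes $(mp^2H^2+pqH^2)'=-W^2$. Integration gives (14). By Step 2 and the choice of $C$, the probability of stopping tends to zero. The last assertion follows from (7) and $1-J(z)\sim W(\rho)(\rho-z)$. ∎

## IV. Numerical Results

The table gives rounded values obtained by quadrature of (7), in units with $\alpha=1$. The last column compares the capacity with that of an evenly spaced formation having the same minimum spacing $\beta$.

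| Case | $\beta$ | $\rho$ | $\kappa^2$ | $\rho\beta$ |
|---|---|---|---|---|
| $\mu=0.25$ | 0.063 | 4.25 | 4.6 | 0.27 |
| $\mu=0.5$ | 0.129 | 2.92 | 1.7 | 0.38 |
| $\mu\uparrow1$ | $1-\ln2$ | 1.80 | 0.40 | 0.55 |
| symmetric exclusion | 1 | 0.842 | 0.037 | 0.84 |

The function $\phi$ increases with $\mu$, and $\rho$ decreases with $\beta$. On a large orbit, a stronger attractive gain therefore widens the minimum spacing and lowers the capacity. Since $\phi<1-\ln 2$, no choice of gains within (A1) produces symmetric exclusion in this limit.

For example, take $v=40$ m/s, $r_s=50$ m, $\Delta=100$, $\lambda=0.4$, $\eta=9000$ and $e_0=80$ m. Both assumptions hold for $r_d\ge210$ m. In the large-orbit limit, the minimum spacing is about 6.5 m, and the orbit jams at about 58 pursuers per kilometer. An even formation with that spacing would hold about 155.

The gains simulated in [1] have $\lambda r_s>v$. Their sliding manifold cannot be flown throughout the sensing range, so they fall outside (A1).

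## V. Conclusions

Under (A1) and (A2), in the limit of large reaching gain and well-separated releases, the nearest-colliding-pursuer law is a first-fit parking rule with asymmetric exclusion. It maintains a positive clearance and has a finite capacity. For uniform release bearings on a large orbit, we determined the leading term and the Gaussian fluctuations of that capacity, as well as the mean delay of joining. With lengths measured in units of $r_s$, the constants depend only on $\lambda r_s/v$. Simultaneous arrivals, releases from inside the orbit, and saturated lateral acceleration are not covered and remain to be studied.
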